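\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Corrections to the Sigma-Model That No Potential Can Remove}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The level statistics of an $N\times N$ invariant ensemble differ from those of
the zero-dimensional sigma-model. It is asked how small the difference can be
made by an arbitrary, $N$-dependent, choice of the potential. The difference is
measured in total variation on a window of $L$ mean spacings, without nonlinear
unfolding. For the unitary symmetry and $1\le L\le N$, the optimum is shown to
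be the prolate spheroidal eigenvalue $\lambda_N(L)$, up to a fixed power of
$N$. It is exponentially small when $L=\xi N$ with $\xi<1$ fixed. For the
orthogonal symmetry there is an obstruction: on the same windows, and for large
$N$, every potential leaves a difference of at least $c_\xi/(N\log^3N)$.
\end{abstract}

\section{Introduction}

Random Matrix Theory (RMT) models a complicated Hamiltonian by an $N\times N$
matrix $H$ drawn with the weight $\exp\{-N\Tr V(H)\}$. The matrix is real
symmetric for the orthogonal symmetry ($\beta=1$) and Hermitian for the unitary
symmetry ($\beta=2$). Its levels have the joint density
\begin{equation}
\mbox{const}\cdot\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^N w(x_i),
\qquad w=e^{-NV}.
\label{eq:ens}
\end{equation}
Here every measurable $w\ge0$ with $0<\int(1+|x|)^{\beta(N-1)}w\,dx<\infty$ is
allowed.

The theory is useful because, for regular potentials and large $N$, the
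statistics of nearby levels do not depend on $V$. In the supersymmetry method
this appears as the reduction to the zero-dimensional $\sigma$-model
\cite{Efetov,HW}. The level statistics of that model are those of the point
process $\Sine_\beta$, which we normalize to unit density.

Much is known about the corrections at finite $N$. The smoothed correlator at
large energy difference was found in \cite{BZ}, and expansions to all orders
for one-cut potentials were proved in \cite{BG}. At small energy difference,
rates of convergence are available for the kernels of unitary ensembles
\cite{SV}, for the numbers of levels in an interval \cite{MM,CT}, and for the
circular ensembles at every $\beta$ \cite{VV}. The term of order $N^{-2}$ in
the classical circular ensembles is identified in \cite{FS}. These works treat
a prescribed sequence of ensembles, and their error terms decay like powers of
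$N$.

For the Gaussian unitary ensemble, Lu\v{c}i\'{c} \cite{Lucic} traced the
corrections to the massive modes which the $\sigma$-model leaves out, and
proposed other symmetries and non-Gaussian potentials as the next cases. The
action of the massive modes depends on $V$, while the $\sigma$-model does not.
This suggests the converse question: can $V$ be tuned so that the corrections
cancel, and what remains after the best tuning? We know of no earlier treatment
of it. To make it precise, let $I=[-L/2,L/2]$ and put
\begin{equation}
d_\beta(N,L)=\inf_w\ d_{\rm TV}\bigl(\mbox{levels of (\ref{eq:ens}) in }I,\
\Sine_\beta\mbox{ in }I\bigr).
\end{equation}
The total variation distance $d_{\rm TV}$ is the largest difference between the
two probabilities of an event. The position, the scale and the mean density of
the spectrum are all adjusted through $w$, and no further unfolding is applied.

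In this paper, the answer is shown to depend strongly on the symmetry.

\begin{theorem}\label{th:orth}
For every $\xi>0$ there are $c_\xi>0$ and $N_\xi$ such that
\[
d_1(N,L)\ge\frac{c_\xi}{N\log^3N}
\qquad\mbox{for } N\ge N_\xi,\ L\ge\xi N .
\]
\end{theorem}

Let $\lambda_0(L)>\lambda_1(L)>\cdots$ be the eigenvalues on $L^2(I)$ of the
sine kernel $S(x,y)=\sin\pi(x-y)/\pi(x-y)$.

\begin{theorem}\label{th:unit}
There is an absolute constant $C$ such that, for $N\ge3$ and $1\le L\le N$,
\[
N^{-C}\lambda_N(L)\le d_2(N,L)\le N^{C}\lambda_N(L).
\]
The upper bound can be achieved with a polynomial potential. The lower bound
remains true if any diffeomorphism is applied to the levels before the
comparison.
\end{theorem}

By the known decay of $\lambda_N$, Theorem \ref{th:unit} gives
\begin{equation}
d_2(N,\xi N)=e^{-\kappa(\xi)N+O(\log N)}\qquad(0<\xi<1\mbox{ fixed}),
\label{eq:rate}
\end{equation}
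where $\kappa(\xi)>0$ is the integral (\ref{eq:kappa}) below. It also gives
$d_2(N,N-C\log^2N)\to0$ for $C$ large enough. A unitary ensemble can thus
follow the $\sigma$-model on 99 percent of its spectrum with an exponentially
small error. An orthogonal ensemble cannot reach the error $N^{-1-\epsilon}$
even on one percent.

The proofs work with the levels directly and use no superintegrals. The
difficulty in Theorem \ref{th:orth} is that nothing is known about $w$. It is
overcome by superposing two independent copies of the ensemble, so that $w$
cancels from the conditional law of which level came from which copy. This law,
observed in $I$, measures the fluctuations of the parity of the level count far
outside $I$. With only $N$ levels available, those fluctuations are too large.

Several ingredients are classical. The superposition goes back to Dyson and
Gunson \cite{Gunson,FR}, and Lemma \ref{lem:col} is Gunson's identity read as a
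probability distribution. The Pfaffian formula for parities comes from de
Bruijn's integral \cite{dB}; such variables were used for annihilating
particles in \cite{TZ}. The weights in Theorem \ref{th:unit} are of
Bernstein--Szeg\H{o} type \cite{Szego}. They lead to the approximation of
$e^{2\pi ix}$ by unimodular rational functions, a problem studied in \cite{JS}.
That approximation is only a tool here, and our construction of it is close in
spirit to the band-limited integrators of \cite{BS}.

The facts needed about the limiting processes are collected in section
\ref{sec:review}. Exact formulas at finite $N$ are derived in section
\ref{sec:exact}, and the two theorems are proved in section \ref{sec:proofs}.
Three auxiliary estimates are given in the appendices.

\section{Short Review of the Limiting Statistics}
\label{sec:review}

The process $\Sine_2$ is determinantal with kernel $S$. Like every
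determinantal process with a Hermitian trace class kernel, its restriction to
$I$ can be sampled by keeping each eigenfunction independently, with
probability equal to its eigenvalue, and then sampling the resulting projection
process \cite{HKPV}.

Let $\mathbf E(k)$ be the complete elliptic integral of the second kind, and
define
\begin{equation}
\kappa(\xi)=\frac{\pi^2}{2}\int_k^1\frac{dt}{t\,\mathbf E(t)^2},
\qquad\mbox{where}\quad\frac{k}{\mathbf E(k)}=\xi .
\label{eq:kappa}
\end{equation}
Theorem 1 of Bonami and Karoui \cite{BK}, with their bandwidth equal to
$\pi L/2$, states that uniformly for $N\ge3$ and $1\le L\le N$,
\begin{equation}
\log\lambda_N(L)=-\bigl(N+\tfrac12\bigr)\,
\kappa\Bigl(\frac{L}{N+1/2}\Bigr)+O(\log N).
\label{eq:BK}
\end{equation}
In particular $\lambda_N(L)\ge e^{-CN^2}$ in this range. As $k\to1$ one has
$\mathbf E(k)-1=O((1-k)|\log(1-k)|)$, so
$\kappa(\xi)\ge c(1-\xi)/|\log(1-\xi)|$ near $\xi=1$. Together with
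(\ref{eq:BK}), this yields the two consequences of Theorem \ref{th:unit} stated
above.

For $\Sine_1$, the number $\#$ of points in an interval of length $t$ has the
classical generating function (see \cite[eq.\ (3.9)]{FS})
\[
\av{\zeta^{\#}}=
\frac{\det(1-(1-\zeta^2)S_+)+\zeta\det(1-(1-\zeta^2)S_-)}{1+\zeta},
\]
where $S_\pm$ are the even and odd parts of $S$ on $[-t/2,t/2]$. The limit
$\zeta\to-1$ gives
\begin{equation}
\Gamma_\infty(t):=\av{(-1)^{\#}}=1-2\Tr(S_+-S_-)
=2\int_{t}^\infty\frac{\sin\pi x}{\pi x}\,dx .
\label{eq:parity}
\end{equation}
We extend $\Gamma_\infty$ evenly. It is $O(1/(1+|t|))$, and so belongs to
$L^2(\mathbb R)$.

Finally, $\Sine_1$ is a limit of ensembles of the form (\ref{eq:ens}). The
Cauchy ensemble, with $M$ levels and $w=(1+\pi^2x^2/M^2)^{-(M+1)/2}$, is the
stereographic image of the circular orthogonal ensemble. Its Pfaffian kernel
converges, boundedly on compact sets, to that of $\Sine_1$ \cite{Dyson}. By
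Hadamard's inequality and inclusion--exclusion, the processes converge in total
variation on every bounded interval.

\section{Exact Formalism Beyond the $\sigma$-model}
\label{sec:exact}

For the unitary symmetry only one family of weights is needed. Take
$z_1,\dots,z_N$ in the upper half plane and let
\begin{equation}
w(x)=\prod_j|x-z_j|^{-2},\qquad
B(x)=\prod_j\frac{x-z_j}{x-\bar z_j}=e^{2i\theta(x)} .
\label{eq:BSweight}
\end{equation}
The polynomials of degree less than $N$, divided by $\prod(x-\bar z_j)$, form
the subspace $H^2\ominus BH^2$ of the Hardy space. Its reproducing kernel is
$(B(x)\overline{B(y)}-1)/2\pi i(x-y)$. After removing a phase, the correlation
kernel of (\ref{eq:ens}) is therefore
\begin{equation}
K(x,y)=\frac{\sin(\theta(x)-\theta(y))}{\pi(x-y)},\qquad
\theta'(x)=\sum_j\frac{\Imag z_j}{|x-z_j|^2}.
\label{eq:BSkernel}
\end{equation}
All corrections to the $\sigma$-model are now contained in $\theta'-\pi$.

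The rest of this section concerns an arbitrary orthogonal ensemble. Let $X$ and
$X'$ be independent copies of its spectrum, and let $u_1<\dots<u_{2N}$ be their
union. Put $\varepsilon_k=1$ if $u_k\in X$, and $\varepsilon_k=-1$ otherwise.
The average conditional on the union is denoted by $\av{\cdot}_u$. The odd and
even points interlace, so positive numbers $r_k$ are defined by
\begin{equation}
m(z)=\frac{\prod_{j\ \rm even}(z-u_j)}{\prod_{i\ \rm odd}(z-u_i)}
=1+\sum_{i\ \rm odd}\frac{r_i}{u_i-z},\qquad
-\frac1{m(z)}=-1+\sum_{j\ \rm even}\frac{r_j}{u_j-z}.
\label{eq:m}
\end{equation}

\begin{lemma}\label{lem:col}
Given the union, the $\varepsilon_i$ with $i$ odd are independent fair signs,
and so are the $\varepsilon_j$ with $j$ even. For $i$ odd and $j$ even,
\begin{equation}
\av{\varepsilon_i\varepsilon_j}_u=-\frac{r_ir_j}{(u_i-u_j)^2}.
\label{eq:col}
\end{equation}
For real $f\in C^1_c(\mathbb R)$ one has
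$\av{\exp\sum_kf(u_k)\varepsilon_k}_u\le C_f$, where $C_f$ depends on $f$ only.
\end{lemma}

\begin{proof}
Throughout, $i$ is odd and $j$ is even. Let $U_{ij}=\sqrt{r_ir_j}/(u_i-u_j)$.
The equations $m(u_j)=m(u_{j'})=0$ show that distinct columns of $U$ are
orthogonal, and $m'(u_j)=1/r_j$ shows that they have norm one. So $U$ is an
orthogonal matrix.

The factor $\prod w(u_k)$ is common to all splittings of the union. A splitting
thus has probability proportional to $|\Delta(X)\Delta(X')|$, where $\Delta$ is
the Vandermonde product. Let $X$ arise from the odd points by removing a set
$A$ and adding a set $A'$ of even points, with $|A|=|A'|$. The number $r_k$ is
the product of the distances from $u_k$ to the points of the other parity,
divided by the product of its distances to the other points of its own parity.
Hence, by Cauchy's determinant formula,
\[
\left|\frac{\Delta(X)\Delta(X')}{\Delta({\rm odd})\Delta({\rm even})}\right|
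=\frac{\Delta(A)^2\Delta(A')^2\prod_{k\in A\cup A'}r_k}
{\prod_{i\in A,\,j\in A'}(u_i-u_j)^2}
=(\det U_{A,A'})^2 .
\]
These are the squared maximal minors of the $2N\times N$ matrix
$\binom{1}{U^T}$. Therefore $X$ is determinantal on the union, with the
projection kernel
$\frac12\left(\begin{smallmatrix}1&U\\U^T&1\end{smallmatrix}\right)$. This
proves the independence and (\ref{eq:col}).

For the last claim, which is a bound of the type given in \cite{BD}, put
$D_1={\rm diag}(e^{f(u_i)})$ and $D_2=U\,{\rm diag}(e^{f(u_j)})\,U^T$. Let
$\mu_l\ge e^{-2\|f\|_\infty}$ be the singular values of $D_2D_1^{-1}$. By the
Cauchy--Binet formula the average equals
\[
\frac{\det\frac12(D_1^2+D_2^2)}{\det D_1\det D_2}
=\prod_l\Bigl(1+\frac{(\mu_l-1)^2}{2\mu_l}\Bigr)
\le\exp\bigl(C_f\|D_2-D_1\|_{\rm HS}^2\bigr).
\]
The divided difference of $e^f$ at $a,b$ is at most
$C_f(1+a^2)^{-1/2}(1+b^2)^{-1/2}$ in modulus. Consequently
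\[
\|D_2-D_1\|_{\rm HS}^2=\sum_{i,j}U_{ij}^2\bigl(e^{f(u_i)}-e^{f(u_j)}\bigr)^2
\le C_f\sum_i\frac{r_i}{1+u_i^2}\sum_j\frac{r_j}{1+u_j^2}.
\]
By (\ref{eq:m}), the product of the two sums is $\Imag m\cdot\Imag(-1/m)$ at
$z=\sqrt{-1}$, which is at most one.
\end{proof}

Next, introduce the parity $s(t)=(-1)^{\#\{x\in X:\,x<t\}}$, its copy $s'$, and
$\tau=ss'$. The function $\tau$ depends only on the union, and
\begin{equation}
m(z)=\exp\int\frac{1-\tau(t)}{2}\,\frac{dt}{t-z}.
\label{eq:mexp}
\end{equation}
For integrable $f$ write $\tau(f)=\int\tau f\,dt$ and
\[
\Gamma(t,t')=\av{s(t)s(t')},\qquad
Q(f)=\iint\Gamma(t,t')^2\,|f(t)|\,|f(t')|\,dt\,dt' .
\]

\begin{lemma}\label{lem:par}
For integrable $f$ and $h$ with $h\ge0$, and every integer $k\ge1$,
\begin{equation}
\av{|\tau(f)|^{2k}}^{1/2k}\le k\,Q(f)^{1/2},
\label{eq:wick}
\end{equation}
\begin{equation}
\av{\tau(h)^2}=Q(h)\ge\frac1{8N}\Bigl(\int h\Bigr)^2 .
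\label{eq:few}
\end{equation}
\end{lemma}

\begin{proof}
The first bound is proved in appendix \ref{ap:pf}. The equality in
(\ref{eq:few}) follows from the independence of $s$ and $s'$. For the
inequality, normalize $\int h=1$ and cut the line into $2N$ intervals of equal
$h$-mass. Let $e_l$ be their indicators, normalized in $L^2(h\,dt)$. The
function $s$ is constant on at least $N$ of the intervals, so
$\sum_l(s,e_l)^2\ge1/2$. Averaging gives $\sum_l(\Gamma e_l,e_l)\ge1/2$. Now
$Q(h)$ is the squared Hilbert--Schmidt norm of $\Gamma$ on $L^2(h\,dt)$. Hence
$Q(h)\ge\sum_l(\Gamma e_l,e_l)^2\ge1/(8N)$.
\end{proof}

The obstruction is already visible in the connected correlator of
$G(z)=\Tr(z-H)^{-1}$. Let $y=\Imag z>0$, and let $p_z$ be the Poisson kernel at
$z$. Equations (\ref{eq:m}) and (\ref{eq:col}) give
$\av{|\sum_k\varepsilon_k/(z-u_k)|^2}_u=y^{-2}\sin^2\arg m(z)$. By
(\ref{eq:mexp}) and (\ref{eq:few}), every potential therefore satisfies
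\begin{equation}
\av{G(z)G(\bar z)}^c=\frac{\av{\cos^2(\pi\tau(p_z)/2)}}{2y^2}
\le\frac1{2y^2}\Bigl(1-\frac1{8N}\Bigr).
\label{eq:GG}
\end{equation}
For $\Sine_1$ the average of the squared cosine is $1-O(1/y)$, by
(\ref{eq:parity}). This violates (\ref{eq:GG}) when $y\gg N$. However, $G(z)$
involves the levels outside $I$. The main task is to detect the same effect
from the levels in $I$ alone.

\section{The Smallest Corrections}
\label{sec:proofs}

\subsection{Orthogonal symmetry}

Restriction to a smaller window cannot increase the distance, so we take
$L=\xi N$. Rescale the energy so that $I=[-1,1]$; the process $\Sine_1$ then
has density $n=\xi N/2$. In this subsection constants may depend on $\xi$ and
on fixed test functions, but never on $w$ or $N$. Suppose that some ensemble
with $N$ levels is at a distance
\begin{equation}
\delta\le\frac{\gamma}{N\log^3N},\qquad0<\gamma\le1,
\label{eq:assume}
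\end{equation}
from $\Sine_1$ on $I$. We obtain a contradiction when $\gamma$ is small and $N$
is large.

\paragraph{The reference ensemble.}
Let $C_0=4\|\Gamma_\infty\|_2^2/\xi$ and $R=1+100C_0$, and put
\[
f_0(t)=t^{-2}\,1_{|t|>1},\qquad p(t)=\frac{R}{\pi(t^2+R^2)}.
\]
With $\Gamma_\infty(n(t-t'))$ in place of $\Gamma$, Young's inequality gives
$Q(f)\le C_0\|f\|_2^2/(2N)$. The parity correlation of the rescaled Cauchy
ensemble is bounded by one and converges pointwise to this function as
$M\to\infty$. We can therefore fix $M$ so large that the Cauchy ensemble is
within $N^{-2}$ of $\Sine_1$ on $I$, and
\begin{equation}
Q_*(f_0)\le\frac{C_0}{N},\qquad Q_*(p)\le\frac{C_0}{\pi RN}\le\frac1{256N}.
\label{eq:ref}
\end{equation}
A star marks the quantities of this reference ensemble. The results of section
\ref{sec:exact} apply to it with $M$ in place of $N$.

\paragraph{Inside and outside.}
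For either ensemble, and $\Imag z>0$, equation (\ref{eq:mexp}) can be written
as $m=ic\,e^{Z+Y}$, where $c>0$ does not depend on $z$ and
\[
Z(z)=-\frac12\int_{-1}^1\frac{\tau(t)\,dt}{t-z},\qquad
Y(z)=-\frac12\int_{|t|>1}\tau(t)\Bigl(\frac1{t-z}-\frac1t\Bigr)dt .
\]
The function $Y$ is analytic in the unit disc and real on $(-1,1)$. For
$|z|\le7/8$ its integrand is bounded by $Cf_0$. Put
\[
D=\sup_{|z|\le3/4}|Y(z)|,\qquad v=Q(f_0).
\]
Cauchy's formula on $|z|=7/8$ and (\ref{eq:wick}) give
\begin{equation}
D\le C,\qquad\av{D^4}\le Cv^2,\qquad\av{D^4}_*\le CN^{-2}.
\label{eq:D}
\end{equation}
No bound on $v$ is available yet.

On $(-1,1)$ define the measures
\begin{equation}
\nu_+=\sum_{i\ \rm odd}c^{-1}r_ie^{-Y(u_i)}\delta_{u_i},\qquad
\nu_-=\sum_{j\ \rm even}c\,r_je^{Y(u_j)}\delta_{u_j}.
\label{eq:nu}
\end{equation}
By (\ref{eq:m}) they are the weak boundary values of
$\pi^{-1}\Imag(ie^{\pm Z})$. The points of the union in $I$ determine $\tau$ on
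$I$ up to an overall sign, and a change of that sign exchanges $\nu_+$ and
$\nu_-$. So the unordered pair $\{\nu_+,\nu_-\}$ is determined by the levels in
$I$. The same is true of
\[
\eta=\int_{-1/2}^{1/2}dx\int_0^1dy\,|Z(x+iy)| .
\]

Both measures are close to $dx/\pi$ when $\eta$ is small. Precisely, for real
$f\in C_c^3(-\frac12,\frac12)$,
\begin{equation}
\Bigl|\nu_\pm(f)-\frac1\pi\int f\Bigr|\le C\eta\,\|f\|_{C^3}.
\label{eq:HS}
\end{equation}
To see this, extend $f$ to $\tilde f=(f+iyf'-y^2f''/2)\chi(y)$, where $\chi$ is
smooth, equals one near $0$ and vanishes for $y\ge1$. Then
$|\bar\partial\tilde f|\le Cy^2\|f\|_{C^3}$. By Stokes' formula, the left side
of (\ref{eq:HS}) is at most
$\frac2\pi\iint_{y>0}|\bar\partial\tilde f|\,|e^{\pm Z}-1|\,dx\,dy$. In this
region $|\Real Z|\le\frac12\log(1+4/y^2)\le\log(3/y)$. Hence
$|e^{\pm Z}-1|\le3|Z|/y$, and (\ref{eq:HS}) follows.

For $t,t'\in I$, the product $s(t)s(t')$ is a function of the levels in $I$. In
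the $N$-level ensemble we thus have
$|\Gamma(t,t')-\Gamma_\infty(n(t-t'))|\le2\delta$, and so
$\int_I\Gamma(t,t')^2dt'\le C/N$ for $t\in I$. It follows that
$Q(f)\le C\|f\|_2^2/N$ for $f$ supported in $I$. Now (\ref{eq:wick}) bounds the
$L^{2k}$ norm of $Z(x+iy)$ by $Ck(Ny)^{-1/2}$, and hence that of $\eta$ by
$CkN^{-1/2}$. Define the event
\[
\mathcal G=\{\eta\le\eta_N,\mbox{ and the union has at most $2N$ points in }I\},
\qquad\eta_N=\frac{C_1\log N}{\sqrt N}.
\]
For $C_1$ large enough, Markov's inequality with $k=\lceil\log N\rceil$ shows
that $\mathcal G$ fails with probability at most $N^{-2}$ in the $N$-level
ensemble.

\paragraph{An observable in the window.}
Fix real $\alpha,\varphi\in C_c^\infty(-\frac12,\frac12)$ with $\int\alpha=0$
and $\int\varphi=1$. On $\mathcal G$ put
\[
\alpha_\pm=\alpha-b_\pm\varphi,\qquad b_\pm=\nu_\pm(\alpha)/\nu_\pm(\varphi).
\]
Then $\nu_\pm(\alpha_\pm)=0$ exactly, and $b_\pm=O(\eta_N)$ by (\ref{eq:HS}).
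Let $A_k=\alpha_+(u_k)$ for odd $k$ and $A_k=\alpha_-(u_k)$ for even $k$. Set
$\mathcal O=0$ off $\mathcal G$, and on $\mathcal G$ set
\begin{equation}
\mathcal O=\frac12\sum_{k,l}(u_k-u_l)^2A_kA_l\,\varepsilon_k\varepsilon_l
=T_0T_2-T_1^2,\qquad T_q=\sum_ku_k^qA_k\varepsilon_k .
\end{equation}
The definition is symmetric in $\nu_+$ and $\nu_-$. Therefore $\mathcal O$ is a
function of $(X\cap I,X'\cap I)$, and it is the same function for both
ensembles.

By Lemma \ref{lem:col} and (\ref{eq:nu}), on $\mathcal G$,
\[
\av{\mathcal O}_u=-\sum_{i\ \rm odd}r_iA_i\sum_{j\ \rm even}r_jA_j
=-\nu_+\bigl(\alpha_+(e^Y-1)\bigr)\,\nu_-\bigl(\alpha_-(e^{-Y}-1)\bigr).
\]
The $C^3$ norms of $e^{\pm Y}-1$ on $[-\frac12,\frac12]$ are $O(D)$. Using
(\ref{eq:HS}) and $\int\alpha=0$, we arrive at
\begin{equation}
\pi^2\av{\mathcal O}_u=1_{\mathcal G}\bigl(F_\alpha+O(\eta_ND^2)\bigr),\qquad
F_\alpha=-\int\alpha e^{Y}dx\int\alpha e^{-Y}dx .
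\label{eq:F}
\end{equation}
The main term $F_\alpha=O(D^2)$ involves only the parity outside the window.

We next bound the size of $\mathcal O$. On $\mathcal G$, the variable $T_q$ is
the sum of $\sum_ku_k^q\alpha(u_k)\varepsilon_k$ and two further sums, one for
each parity. The first has exponential tails given the union, by Lemma
\ref{lem:col} applied to $\pm x^q\alpha(x)$. Each of the other two contains at
most $2N$ independent signs with coefficients $O(\eta_N)$, so Hoeffding's
inequality applies. Thus $|T_q|\le C\log^{3/2}N$ for $q=0,1,2$, and
$|\mathcal O|\le C\log^3N$, except with conditional probability $N^{-4}$. In
all cases $|\mathcal O|\le CN^2$. These bounds hold in both ensembles.

The two laws of $(X\cap I,X'\cap I)$ are within $2(\delta+N^{-2})$ of each
other. Truncating $\mathcal O$ at $C\log^3N$ therefore gives
\[
|\av{\mathcal O}-\av{\mathcal O}_*|\le C(\delta+N^{-2})\log^3N .
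\]
We combine this with (\ref{eq:assume}), (\ref{eq:D}), (\ref{eq:F}) and the
bound on the probability that $\mathcal G$ fails. For each fixed $\alpha$, and
uniformly in $w$,
\begin{equation}
\av{F_\alpha}\le\av{|F_\alpha|}_*
+C_\alpha\Bigl(\eta_Nv+\frac\gamma N\Bigr)+o(N^{-1}).
\label{eq:compare}
\end{equation}
This inequality is now used twice.

\paragraph{First choice of $\alpha$.}
Let $\alpha$ be the difference of two nonnegative bumps of unit mass and small
width $\ell$, centered at $\pm\frac14$. Then
\[
F_\alpha=2\cosh W-2+O(\ell D^2),\qquad
W=Y(\tfrac14)-Y(-\tfrac14)=-\frac14\int_{|t|>1}\frac{\tau(t)\,dt}{t^2-1/16},
\]
with an absolute constant in the error. Since $\Gamma^2\ge0$, we have
$\av{W^2}\ge v/16$. Also $2\cosh W-2\ge W^2$. By (\ref{eq:D}), a small fixed
$\ell$ gives $\av{F_\alpha}\ge v/32$, while $\av{|F_\alpha|}_*\le C/N$. As
$\eta_N\to0$, inequality (\ref{eq:compare}) yields $v\le C/N$ for large $N$.
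Hence
\begin{equation}
\av{D^3}+\av{D^3}_*=O(N^{-3/2}).
\label{eq:D3}
\end{equation}

\paragraph{Second choice of $\alpha$.}
For any $\alpha$ as above, expanding the exponentials gives
\begin{equation}
F_\alpha=\frac14\tau(h)^2+O(D^3),\qquad
h(t)=1_{|t|>1}\int\frac{\alpha(x)\,dx}{t-x}.
\label{eq:Fh}
\end{equation}
In the variable $\zeta=1/t\in[-1,1]$ one has
$t^2h(t)=\int\alpha(x)\,x(1-x\zeta)^{-1}dx$. Let $\alpha$ be the $k$th
derivative of a shrinking bump at the origin, with $k\ge1$. Then this function
tends uniformly to a nonzero multiple of $\zeta^{k-1}$. By the Weierstrass
theorem, the functions $t^2h$ are dense in $C[-1,1]$. Since
$t^2p(t)=R/\pi(1+R^2\zeta^2)$ is continuous and positive, we can fix $\alpha$,
depending only on $R$, such that
\[
p\le h\le2p\qquad\mbox{for }|t|>1 .
\]

Then $\int h\ge1/2$, so $Q(h)\ge1/(32N)$ by (\ref{eq:few}). On the other hand,
$Q_*(h)\le4Q_*(p)\le1/(64N)$ by (\ref{eq:ref}). Substituting (\ref{eq:D3}) and
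(\ref{eq:Fh}) in (\ref{eq:compare}), we find
\[
\frac1{32N}\le\frac1{64N}+\frac{4C_\alpha\gamma}{N}+o(N^{-1}).
\]
This is false when $\gamma$ is a small constant depending on $\xi$ and $N$ is
large. Theorem \ref{th:orth} is proved. \qed

\subsection{Unitary symmetry}

We return to $I=[-L/2,L/2]$, with $1\le L\le N$ and $N\ge3$. Write
$\lambda=\lambda_N(L)$ and $\varrho=N^{-4}$. The notation $a\lesssim b$ means
$a\le N^Cb$ with an absolute constant $C$. The following bound is proved in
appendix \ref{ap:band}. If $f$ has Fourier transform supported in $[-\pi,\pi]$
and $\|f\|_{L^2(\mathbb R)}\le1$, then
\begin{equation}
|f(z)|\lesssim\|f\|_{L^2(I)}+\lambda^{1/2}
\qquad\mbox{for }\dist(z,I)\le4\varrho .
\label{eq:band}
\end{equation}

\paragraph{Construction of the potential.}
By (\ref{eq:BSkernel}), we need a Blaschke product with $\theta'$ close to
$\pi$ on $I$. In $L^2([-\pi,\pi],dt/2\pi)$ let $e_z(t)=e^{izt}$, so that
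$(e_x,e_y)=S(x,y)$. The operator $\int_Ie_xe_x^*\,dx$ has the eigenvalues
$\lambda_k(L)$. Let $P$ project on its first $N$ eigenvectors, and put
$P^\perp=1-P$. For a unit vector $q$ in the range of $P^\perp$, the function
$(e_z,q)$ has $L^2(I)$ norm at most $\lambda^{1/2}$. So (\ref{eq:band}) gives
\begin{equation}
\|P^\perp e_z\|^2\lesssim\lambda\qquad\mbox{for }\dist(z,I)\le4\varrho .
\label{eq:tail}
\end{equation}

Let $Jf(t)=i\int_{-\pi}^tf(t')\,dt'$ and $T=1-zJ$. One checks that
$J-J^*=2\pi i\,e_0e_0^*$, and that
\[
g:=T^{-1}e_0=e^{i\pi z}e_z,\qquad
\tilde g:=(T^*)^{-1}e_0=e^{-i\pi\bar z}e_{\bar z},\qquad
e^{2\pi iz}=1+2\pi iz\,(g,e_0).
\]
Let $J_N$ and $T_N$ be the compressions of $J$ and $T$ to the range of $P$, and
let $g_N=T_N^{-1}Pe_0$. Since $\Imag J_N\ge0$, the function
\begin{equation}
B_1(z)=\frac{\det(1-zJ_N^*)}{\det(1-zJ_N)}=1+2\pi iz\,(g_N,e_0)
\end{equation}
is a Blaschke product of degree at most $N$ in the upper half plane. For the
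same reason $\|T_N^{-1}\|\le|z|/y$, where $y=\Imag z>0$. The relation
$PT(g-g_N)=0$ implies
\[
g-g_N=(1-T_N^{-1}PT)P^\perp g,\qquad
(g-g_N,e_0)=\bigl(T(g-g_N),P^\perp\tilde g\bigr).
\]
By (\ref{eq:tail}), there is thus a number $a\lesssim\lambda$ such that
\begin{equation}
|B_1(z)e^{-2\pi iz}-1|\le a/y\qquad\mbox{for }y>0,\ \dist(z,I)\le4\varrho .
\label{eq:approx}
\end{equation}

This estimate has to be carried to the real axis. By (\ref{eq:approx}), the
zeros of $B_1$ within $4\varrho$ of $I$ have height at most $a$. Delete their
factors and call the result $B_0$. The function
$\psi=\log|B_0e^{-2\pi iz}|$ is harmonic for $\dist(z,I)<4\varrho$ and is odd
in $y$. A Blaschke factor with zero $z_0$ satisfies
\[
0\le\log\frac{|z-\bar z_0|}{|z-z_0|}\le\frac{2\min(y,\Imag z_0)}{|z-z_0|}.
\]
Let $\dist(z,I)\le\varrho$. If $y\ge2a$, this inequality for the deleted
factors, together with (\ref{eq:approx}), gives $y|\psi|\le6Na$. If $0<y<2a$,
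the same inequality for the remaining factors gives
$|\psi|\le(N/\varrho+2\pi)y$. In both cases $|y\psi|\lesssim\lambda$. Hence,
for $x\in I$,
\[
|\partial_y\psi(x)|=\frac1{\pi\varrho}
\left|\int_0^{2\pi}\psi(x+\varrho e^{i\phi})\sin\phi\,d\phi\right|
\lesssim\lambda .
\]
If $B_0=e^{2i\theta}$ on the real axis, then $\partial_y\psi=2(\pi-\theta')$.
Add zeros at $i/\lambda$ until the degree is $N$. This changes $\theta'$ by at
most $N\lambda$. For the weight (\ref{eq:BSweight}) with these $N$ zeros,
equation (\ref{eq:BSkernel}) gives
\begin{equation}
\sup_{I\times I}|K-S|\le\pi^{-1}\sup_I|\theta'-\pi|\lesssim\lambda .
\label{eq:KS}
\end{equation}

A polynomial potential does as well. Take $b$ large and a polynomial $q$ close
to $-\log w$ on $[-b,b]$. For large $k$, the weight $\exp\{-q(x)-(x/b)^{2k}\}$
approximates $w$ uniformly on $I$, and approximates its moments up to order
$2N-2$, to any prescribed accuracy. The kernel on $I\times I$ depends
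continuously on these data, so (\ref{eq:KS}) is preserved.

On $L^2(I)$ the operator $S-K$ has at most $N$ negative eigenvalues, because
$S\ge0$ and $K$ has rank at most $N$. Its trace norm is therefore at most
\[
\Tr(S-K)+2N\|S-K\|\le(2N+1)L\sup_{I\times I}|K-S|\lesssim\lambda .
\]
Appendix \ref{ap:tv} now gives $d_2(N,L)\lesssim\lambda$.

\paragraph{Optimality.}
Consider any determinantal process on $I$ with a real symmetric kernel $K$ of
rank at most $N$. This includes every unitary ensemble and its image under any
diffeomorphism. Let $\delta$ be its distance from $\Sine_2$. It is positive,
since $\Sine_2$ can have more than $N$ points in $I$. Put
$\delta_1=\delta\log^3(e/\delta)$.

The number of points of $\Sine_2$ in $I$ satisfies $\av{e^{\#}}\le e^{2N}$. So
configurations with more than $4N+2\log(1/\delta)$ points contribute
$O(\delta)$ to $\av{\#^3}$, and the other process has no such configurations.
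It follows that the correlation functions of orders one, two and three of the
two processes differ by $\lesssim\delta_1$ in $L^1$. The same then holds for
the connected three point functions, which are $2K(x,y)K(y,t)K(t,x)$ and
$2S(x,y)S(y,t)S(t,x)$. Hence there is a $t\in I$ with
\begin{equation}
\iint_{I\times I}\bigl|K(x,t)K(x,y)K(y,t)-S(x,t)S(x,y)S(y,t)\bigr|\,dx\,dy
\lesssim\delta_1 .
\label{eq:three}
\end{equation}

Let $\mathcal E$ be the span of the first $N+1$ eigenfunctions of $S$. A unit
vector $g\in\mathcal E$ has a band-limited extension of $L^2(\mathbb R)$ norm
at most $\lambda^{-1/2}$. Applying (\ref{eq:band}) to $\lambda^{1/2}g$ gives
$\sup_I|g|^2\le\Lambda$, with $1\le\Lambda\lesssim1$. Let $A$ be the set of
$x\in I$ with $\dist(x-t,\mathbb Z)\ge1/(4(L+2)\Lambda)$. Then
$|I\setminus A|\le1/(2\Lambda)$, and $|S(x,t)|^{-1}\lesssim1$ on $A$. By
(\ref{eq:three}), the kernel
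\[
\tilde K(x,y)=\frac{K(x,t)}{S(x,t)}\,K(x,y)\,\frac{K(y,t)}{S(y,t)}
\]
satisfies $\|\tilde K-S\|_{L^1(A\times A)}\lesssim\delta_1$. It has rank at most
$N$, so it annihilates $f=g1_A$ for some unit vector $g\in\mathcal E$. Since
$S\ge\lambda gg^*$ and $(f,g)\ge1/2$,
\[
\frac\lambda4\le(Sf,f)\le\Lambda\,\|\tilde K-S\|_{L^1(A\times A)}
\lesssim\delta\log^3(e/\delta).
\]
In particular $\lambda\lesssim\delta^{1/2}$. As $\lambda\ge e^{-CN^2}$, this
gives $\log(e/\delta)\lesssim1$. Thus $\lambda\lesssim\delta$, and Theorem
\ref{th:unit} is proved. \qed

\section{Conclusion}

For the unitary symmetry, the power corrections to the $\sigma$-model are a
property of the chosen potential. They can all be removed on any fixed fraction
$\xi<1$ of the spectrum. What remains is, up to a power of $N$, the first
eigenvalue of the sine kernel that a kernel of rank $N$ must miss, and this
gives the rate (\ref{eq:rate}).

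For the orthogonal symmetry, a correction of order $1/N$, up to logarithms,
survives every choice of potential on such a window. The parity of a spectrum
of $N$ levels changes only $N$ times, and the statistics inside the window are
sensitive to this fact.

No matching upper bound for $d_1$ has been proved here. Theorem \ref{th:orth}
also does not cover windows with $L=o(N)$ or a nonlinear unfolding of the
levels. In the unitary case, the power of $N$ in Theorem \ref{th:unit} leaves
open how small $N-L$ may be, below the order $\log^2N$, while $d_2\to0$. The
symplectic ensembles would be the natural next case.

\appendix

\section{Moments of the parity}
\label{ap:pf}

In this appendix, (\ref{eq:wick}) is proved. For an even number of distinct
points,
\[
\prod_{a<b}{\rm sgn}(y_b-y_a)={\rm Pf}\,[{\rm sgn}(y_b-y_a)].
\]
Apply this to the list formed by the levels $x_1,\dots,x_N$, then the point
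$+\infty$ if $N$ is odd, and then $t_1,\dots,t_{2k}$. Multiply by
$\Delta(x)\prod w(x_i)$ and integrate over the levels. The left side becomes
the partition function times
$\prod_{a<b}{\rm sgn}(t_b-t_a)\,\av{s(t_1)\cdots s(t_{2k})}$.

Each index occurs once in every term of a Pfaffian. After expanding $\Delta(x)$,
the right side is therefore $N!$ times a Pfaffian whose first $N$ indices have
been integrated against $w,xw,\dots,x^{N-1}w$. The block which does not involve
the $t_a$ is invertible, by the case $k=0$. Its Schur complement has entries
which depend only on the pair $t_a,t_b$, and the case $k=1$ identifies them.
The result is
\[
\prod_{a<b}{\rm sgn}(t_b-t_a)\,\av{s(t_1)\cdots s(t_{2k})}
={\rm Pf}\,[{\rm sgn}(t_b-t_a)\,\Gamma(t_a,t_b)].
\]
By independence and the Cauchy--Schwarz inequality,
\[
0\le\av{\tau(t_1)\cdots\tau(t_{2k})}=\av{s(t_1)\cdots s(t_{2k})}^2
\le(2k-1)!!\sum_{\rm pairings}\ \prod_{\{a,b\}}\Gamma(t_a,t_b)^2 .
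\]
Integration against $\prod|f(t_a)|$ gives
$\av{|\tau(f)|^{2k}}\le((2k-1)!!)^2Q(f)^k$. Since $(2k-1)!!\le k^k$, this is
(\ref{eq:wick}).

\section{Band-limited functions near the window}
\label{ap:band}

In this appendix, (\ref{eq:band}) is proved. The assumptions give
$|f^{(j)}(0)|\le\pi^j$. Since $\lambda\ge e^{-CN^2}$, a Taylor polynomial $q$
of $f$, of some degree $d\le C'N^2$, satisfies $|f-q|\le\lambda$ for $|z|\le N$.
Expansion in Legendre polynomials gives
\[
\sup_I|q|\le(d+1)L^{-1/2}\|q\|_{L^2(I)}\lesssim\|f\|_{L^2(I)}+\lambda .
\]
Markov's inequality for polynomials gives
$\sup_I|q^{(j)}|\le(2d^2/L)^j\sup_I|q|$. Hence
$|q(z)|\le e^{8d^2\varrho/L}\sup_I|q|$ for $\dist(z,I)\le4\varrho$. The
exponent is bounded because $\varrho=N^{-4}$, and the claim follows.

\section{Distance between determinantal processes}
\label{ap:tv}

Let $\mathbb P_K$ be the law of the determinantal process on $I$ with a
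Hermitian trace class kernel $0\le K\le1$. For completeness we prove the trace
norm estimate
\[
d_{\rm TV}(\mathbb P_K,\mathbb P_{K'})\le\tfrac32\,\|K-K'\|_1 .
\]
By the sampling rule of section \ref{sec:review}, discarding eigenvalues changes
the law by at most their sum. So both kernels may be assumed to act in one
finite-dimensional space. On that space $\mathbb P_K$ is a polynomial in $K$
with values in signed measures, and it is affine in every direction $gg^*$ of
rank one. Join $K$ to $K'$ by a segment and diagonalize $K'-K$. It then
suffices to show that the derivative in the direction $gg^*$ has total mass at
most $3\|g\|^2$.

After adding finitely many points to $I$, the kernel $K$ is the compression of
a finite rank projection $\Pi$. Restriction back to $I$ does not increase the
mass, so we may work with $\Pi$. Write $g=g_1+g_2$ with $g_1=\Pi g$. Removing
$g_1$ from the range of $\Pi$, or adding $g_2$ to it, gives another projection.
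By affinity, the directions $g_1g_1^*$ and $g_2g_2^*$ contribute at most
$2\|g_1\|^2$ and $2\|g_2\|^2$.

The remaining direction $g_1g_2^*+g_2g_1^*$ rotates $g_1$ towards $g_2$ with
angular speed $\|g_1\|\|g_2\|$. The density of a projection process is the
squared modulus of a normalized Slater determinant, which moves in $L^2$ with
that same speed. This direction thus contributes at most
$2\|g_1\|\|g_2\|\le\|g\|^2$, and the total is at most $3\|g\|^2$.

\begin{thebibliography}{99}

\bibitem{Efetov} K. B. Efetov, Adv. Phys. {\bf 32} (1983) 53.

\bibitem{HW} G. Hackenbroich and H. A. Weidenm\"uller, Phys. Rev. Lett.
{\bf 74} (1995) 4118.

\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. B {\bf 402} (1993) 613.

\bibitem{BG} G. Borot and A. Guionnet, Commun. Math. Phys. {\bf 317} (2013) 447.

\bibitem{SV} K. Schubert and M. Venker, \emph{Empirical spacings of unfolded
eigenvalues}, arXiv:1505.07664.

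\bibitem{MM} E. S. Meckes and M. W. Meckes, \emph{Self-similarity in the
circular unitary ensemble}, arXiv:1507.05876.

\bibitem{CT} M. Cai and K. Taljan, \emph{Mesoscopic rates of convergence for
Hermitian unitary ensembles}, arXiv:2506.23417.

\bibitem{VV} B. Valk\'o and B. Vir\'ag, \emph{Operator limit of the circular
beta ensemble}, arXiv:1710.06988.

\bibitem{FS} P. J. Forrester and B.-J. Shen, \emph{Finite size corrections in
the bulk for circular $\beta$ ensembles}, arXiv:2505.09865.

\bibitem{Lucic} V. Lu\v{c}i\'{c}, \emph{Random matrix theory by the
supersymmetry method beyond the sigma-model}, arXiv preprint (February 1996).

\bibitem{Gunson} J. Gunson, J. Math. Phys. {\bf 3} (1962) 752.

\bibitem{FR} P. J. Forrester and E. M. Rains, in \emph{Random Matrix Models and
Their Applications}, MSRI Publ. {\bf 40} (2001) 171.

\bibitem{dB} N. G. de Bruijn, J. Indian Math. Soc. {\bf 19} (1955) 133.

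\bibitem{TZ} R. Tribe and O. Zaboronski, Electron. J. Probab. {\bf 16} (2011)
2080.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American
Mathematical Society (1975).

\bibitem{JS} T. Jawecki and P. Singh, \emph{Unitary rational best
approximations to the exponential function}, arXiv:2312.13809.

\bibitem{BS} G. Beylkin and K. Sandberg, \emph{ODE solvers using bandlimited
approximations}, arXiv:1208.3285.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Probab.
Surveys {\bf 3} (2006) 206.

\bibitem{BK} A. Bonami and A. Karoui, \emph{Spectral decay of time and
frequency limiting operator}, Appl. Comput. Harmon. Anal. {\bf 42} (2017) 1;
arXiv:1509.02646.

\bibitem{Dyson} F. J. Dyson, Commun. Math. Phys. {\bf 19} (1970) 235.

\bibitem{BD} J. Breuer and M. Duits, Adv. Math. {\bf 265} (2014) 441.

\end{thebibliography}

\end{document}
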